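# How Much Lifting Does Langevin Monte Carlo Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order Langevin algorithms lift the state from $\mathbb R^d$ to $\mathbb R^{Kd}$ in the hope that a larger $K$ gives a faster sampler. For the Picard–Lagrange method, the proved dependence on the accuracy improves with $K$, but the dimension exponent stays near $1/2$. We study how fast a lifted scheme can be when its coefficients may change from one gradient call to the next. For smooth, strongly log-concave targets and every $K\ge1000$, we construct an explicit scheme on $\mathbb R^{Kd}$ that reaches Wasserstein error $\varepsilon$ with $O((d/\varepsilon^2)^{100/\sqrt K})$ gradient evaluations. It needs no higher-order smoothness, runs in time linear in $d$ per evaluation, and tolerates Lipschitz gradient errors that are small only on average under the target. Conversely, we give a stochastic gradient oracle, with variance $e^{-\Omega(\sqrt d)}$ under the target, for which every regular scheme on $\mathbb R^{Kd}$ needs $d^{\Omega(1/K^3)}$ evaluations. Regularity is a stability and general-position condition that our scheme satisfies. In this model the optimal dimension exponent is therefore $K^{-\Theta(1)}$: it tends to zero as the lift grows, and it is positive for every fixed lift.

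## 1 Introduction

We consider the problem of drawing an approximate sample from
$$\pi(dx)\propto e^{-U(x)}\,dx,\qquad x\in\mathbb R^d,$$
where $U$ is smooth and strongly convex and is accessed through its gradient. The cost of an algorithm is the number of gradient evaluations, viewed as a function of the dimension $d$ and the accuracy $\varepsilon$.

Langevin algorithms differ in how many vectors they carry. The overdamped dynamics has a position only. The underdamped dynamics adds a momentum, and its randomized midpoint discretization costs $\widetilde O(d^{1/3}\varepsilon^{-2/3})$ (Shen and Lee, 2019). Mou et al. (2021) added a third block, and Dang et al. (2025) and Mahajan et al. (2025) allowed any number $K$ of blocks.

Under bounds on $K$ derivatives of $U$, Mahajan et al. state the complexity $\widetilde O(d^{\frac{K-1}{2K-3}}\varepsilon^{-\frac2{2K-3}})$ for their Picard–Lagrange scheme. A revised version of their paper has $\widetilde O(d^{1/2}\varepsilon^{-1/(K-1)})$. They ask for a scheme in which raising $K$ improves the dependence on $d$ as well. That is one half of the following question.

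> *How fast can a sampler with $K$ blocks be? Does its dimension exponent tend to zero as $K$ grows, and must $K$ grow for this to happen?*

We make two contributions.

1. **Lifting suffices.** Theorem 1 gives a $K$-block scheme with cost $O((d/\varepsilon^2)^{100/\sqrt K})$. This answers the question of Mahajan et al. without their higher-order smoothness assumption. The scheme is again built from Picard iteration and Lagrange interpolation, but its extra blocks hold the stack of a recursion instead of a chain of momenta.

2. **Lifting is necessary.** Theorem 2 shows that a regular $K$-block scheme, with any schedule of coefficients, needs $d^{\Omega(1/K^3)}$ evaluations if it must tolerate gradient noise whose variance under $\pi$ is exponentially small. We do not prove a lower bound for an exact oracle or for irregular schemes.

**Related works.** Chen et al. (2026b) obtain the exponent $1/4$ for a deterministic midpoint method. Chen et al. (2026a) obtain $1/6$ by combining Gaussian smoothing with Picard iteration. OpenAI (2026) showed that $d^{o(1)}$ exact queries suffice at condition number $2$ and total variation error $1/10$, with unrestricted computation between queries. Bounds of the form $\exp((\log d)^{1/2+o(1)})$ for unrestricted algorithms under functional inequalities appear in arXiv:2612.37448.

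The existence of subpolynomial samplers is thus known. Theorem 1 obtains an arbitrarily small exponent with a number of vectors independent of $d$ and $\varepsilon$, with linear updates only, at every accuracy, and from an inexact oracle.

Our construction borrows three ideas that, to our knowledge, originate in OpenAI (2026):

- a recursion that returns conditional means with exactly Gaussian noise;
- a measure-preserving flow that produces this noise;
- bounds on all flattenings of derivative tensors.

The transport is the heat-flow map of Kim and Milman (2012), and collocation along such flows is studied by Gatmiry et al. (2026). The outer loop is a form of the proximal sampler (Lee et al., 2021). We arrange these ingredients so that every query approximates a sample from $\pi$ and the recursion fits in a bounded number of blocks.

On the negative side, Cao et al. (2021) bound the cost of pathwise simulation, and Zhou and Suzuki (2026) prove that sampling needs $\exp(\Omega(\log^{1/3}d))$ queries. From the latter we take two ideas: tests at many frequencies force queries at many distances, and gates can penalize queries that fail a test. We combine these with a rank argument in the spirit of tree pebbling (Paterson and Hewitt, 1970). Memory–query tradeoffs in optimization (Marsden et al., 2022) concern nonsmooth problems and have a different mechanism.

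**Organization.** Section 2 defines the model. Section 3 introduces three exact dynamics, and Section 4 discretizes them. The theorems are stated in Section 5 and proved in Section 6. Section 7 lists what remains open. Two technical arguments are placed in the appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$.

**Definition 1** (Flattening norm). For a tensor $A$ with at least two indices, $[A]$ is the largest operator norm of a matrix obtained by splitting the indices into two nonempty groups.

### 2.1 Assumptions on $U$ and the Oracle

**Assumption 1** (Strong convexity and smoothness). The potential is $C^2$, $\nabla U(0)=0$, and $mI\preceq\nabla^2U\preceq LI$, where $0<m\le1\le L$.

**Assumption 2** (Oracle). The $n$-th call at a point $x$ returns $S_n(x)$. The random fields $S_n$ are i.i.d., independent of the algorithm's randomness, and have mean $\nabla U$. Each is $L$-Lipschitz and satisfies $\langle S_n(x)-S_n(y),x-y\rangle\ge m|x-y|^2$. Finally,
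$$\mathbb E\int|S_n-\nabla U|^2\,d\pi\le\varsigma^2 .$$

The exact oracle is the case $\varsigma=0$.

### 2.2 Lifted Schemes and Notations

**Definition 2.** A *scheme of order $K$* with $N$ calls is a recursion on $(\mathbb R^d)^K$ of the form
$$X_0=\Sigma_0\xi_0,\qquad X_{n+1}=\mathsf A_nX_n+b_nS_n(y_n)+\Sigma_{n+1}\xi_{n+1},\qquad 0\le n<N. \tag{1}$$
Here $y_n$ is the first block of $X_n$, and the $\xi_n$ are independent standard Gaussians. The coefficients $\mathsf A_n,\Sigma_n\in\mathbb R^{K\times K}$ and $b_n\in\mathbb R^K$ act blockwise and are fixed in advance. The output is $y_N$, and its law is $\widehat\pi$.

The order counts every stored vector, including intermediate stages. The unadjusted Langevin algorithm with any step sizes has order $1$. The algorithm of Mahajan et al. for their $k$-th order dynamics has order $O(k^2)$.

Write the $i$-th answer as $y_i+f_i$ and solve the linear recursion. This gives
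$$y_j=Z_j+\sum_{i<j}R_{ji}f_i, \tag{2}$$
where the $R_{ji}$ are scalars and $(Z_j)$ is the exact run on $U=|x|^2/2$. The past affects the future only through $K$ blocks, so
$$\operatorname{rank}\,(R_{ji})_{i<\sigma\le j}\le K\qquad\text{for every }\sigma. \tag{3}$$
Let $z_j$ be one coordinate of $Z_j$, and let $\Delta_{ij}=\min_\pm\|z_i\pm z_j\|$. This is a pseudometric on $\{0,\dots,N\}$.

**Definition 3.** A scheme is *regular* if the following hold.

- **(R1)** $|R_{ji}|\le N$ for all $i<j$.
- **(R2)** For every $\sigma$ and every $r\in(0,1)$, the set $\{i<\sigma:\ \Delta_{ij}\le r/N\text{ for some }j\ge\sigma\}$ contains no $K+1$ indices at pairwise distance greater than $r$.

Condition (R1) is a weak form of numerical stability. Condition (R2) says that at any moment the scheme will return to at most $K$ distinct old places. Such places always lie near the span of the $K$ stored blocks, so (R2) is a general-position requirement.

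We measure error in the Wasserstein distance $W_2$. We use two standard facts about a $c$-strongly log-concave law (Bakry et al., 2014). It satisfies $\operatorname{Var}f\le c^{-1}\mathbb E|\nabla f|^2$. It also satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-ct^2/2}$ for $1$-Lipschitz $f$. Constants $C$ and $O(\cdot)$ depend only on $K,m,L$.

## 3 Three Auxiliary Dynamics

Put $p_s=\pi*\mathcal N(0,sI)$ and $g_s=-\nabla\log p_s$. If $X\sim\pi$ and $Y=X+\sqrt s\,\xi$, then $g_s(Y)=\mathbb E[\nabla U(X)\mid Y]$. Hence
$$\|g_s(Y)\|\le\sqrt{Ld},\qquad\|g_s(Y)-\nabla U(X)\|\le L\sqrt{sd}. \tag{4}$$

Fix a *level* $\tau\le1$ and an integer $\lambda\ge4$, and set
$$\tau'=\tau/\lambda,\qquad\tau_\rho=\tau(1-\rho^2),\qquad\bar\rho=\sqrt{1-1/\lambda}.$$
Thus $\tau_{\bar\rho}=\tau'$. We will express $g_\tau(a)$, up to Gaussian noise, through values of $g_{\tau'}$. By Appendix A, all vector fields below are smooth and grow at most linearly, so their flows are global.

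**Transport.** For $\rho\in[0,\bar\rho]$ define $T_\rho(a,w)$ by
$$\partial_\rho T_\rho=-\tau g_{\tau_\rho}(a+\rho T_\rho),\qquad T_0=w.$$
Let $\gamma_\tau$ be the density of $\mathcal N(0,\tau I)$. Then $T_\rho(a,\cdot)$ pushes $\gamma_\tau$ forward to
$$\nu_\rho(x\mid a)=\gamma_\tau(x)\,p_{\tau_\rho}(a+\rho x)/p_\tau(a).$$
Indeed, by the heat equation both sides of the continuity equation equal $\gamma_\tau\,(x\cdot\nabla p_{\tau_\rho}-\tau\rho\,\Delta p_{\tau_\rho})/p_\tau(a)$.

**Centering.** Write $T=T_{\bar\rho}$ and $\nu=\nu_{\bar\rho}$. Let $J(a,x)$ be the Jacobian $\partial_aT(a,w)$ at the point $w$ with $T(a,w)=x$, and let
$$\phi(a,x)=g_{\tau'}(a+\bar\rho x)-g_\tau(a)=-\nabla_a\log\nu(x\mid a).$$
Differentiating the pushforward identity in $a$ gives
$$\operatorname{div}_x(\nu Jv)=\nu\,\phi\cdot v\qquad\text{for all }v\in\mathbb R^d. \tag{5}$$
Consequently, for each fixed $a$, the flow
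$$\dot x_t=J(a,x_t)G_t,\qquad\dot G_t=\phi(a,x_t)$$
preserves $\nu\otimes\mathcal N(0,I)$.

Start this flow at $x_0=T(a,W)$ and $G_0=G$, where $W\sim\mathcal N(0,\tau I)$ and $G\sim\mathcal N(0,I)$ are independent. For every fixed $a$ we obtain
$$G+\int_0^1g_{\tau'}(a+\bar\rho x_t)\,dt=g_\tau(a)+G_1,\qquad G_1\sim\mathcal N(0,I). \tag{6}$$

**Hamiltonian motion.** To compute $JG_t$ by finite differences, we move $a$ in the direction $G_t$ without changing its law. Define $a_{t,u}$ by
$$\partial_u^2a_{t,u}=-\tau g_\tau(a_{t,u}),\qquad a_{t,0}=a,\qquad\partial_ua_{t,0}=\sqrt\tau\,G_t.$$
This flow preserves $p_\tau\otimes\mathcal N(0,\tau I)$.

Define $W_t$ by $T(a,W_t)=x_t$. For $t,u\in[0,1]$ and $\rho\in[0,\bar\rho]$, set
$$Y(t,u,\rho)=a_{t,u}+\rho\,T_\rho(a_{t,u},W_t),\qquad\Gamma(t,u,\rho)=g_{\tau_\rho}\big(Y(t,u,\rho)\big).$$
From now on $a\sim p_\tau$ is independent of $(W,G)$. Then $(a_{t,u},W_t)\sim p_\tau\otimes\gamma_\tau$, and the formula for $\nu_\rho$ yields
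$$Y(t,u,\rho)\sim p_{\tau_\rho}. \tag{7}$$

Let $I(t,u,\rho)=\int_0^\rho\Gamma(t,u,\rho')\,d\rho'$. We have $T_\rho(a_{t,u},W_t)=W_t-\tau I(t,u,\rho)$, and hence $\dot x_t=-\sqrt\tau\,\partial_uI(t,0,\bar\rho)$. Put $A=a+W$. Integrating the three dynamics gives
$$\begin{aligned}
Y(t,u,\rho)={}&\rho A+(1-\rho)a+u\sqrt\tau\,G\\
&+u\sqrt\tau\int_0^t\big[\Gamma(t',0,\bar\rho)-\Gamma(0,0,0)\big]dt'-\tau\int_0^u(u-u')\,\Gamma(t,u',0)\,du'\\
&-\rho\sqrt\tau\int_0^t\partial_uI(t',0,\bar\rho)\,dt'+\rho\tau\big[I(t,0,\bar\rho)-I(0,0,\bar\rho)-I(t,u,\rho)\big].
\end{aligned}\tag{8}$$

Interpolating in (8) is accurate because further derivatives of $\Gamma$ cost no further power of $d$.

**Proposition 1.** *For every $k\ge0$ there is a constant $C_k=C_k(L)$ such that*
$$\|\partial_t^k\Gamma\|\le C_k(\lambda\sqrt\tau)^k\sqrt d,\qquad\|\partial_u^k\Gamma\|+\|\partial_\rho^k\Gamma\|\le C_k\lambda^k\sqrt{d/\tau'}.$$

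The proof is in Appendix A.

## 4 Discretization

Let $M=\lfloor\sqrt{K/1000}\rfloor$ and put
$$\tau_0=\lambda^{-40M},\qquad\delta=\tau_0^M,\qquad q=120M^2+4,\qquad D=240M^2+1.$$
Throughout, $\lambda$ exceeds a large constant depending on $K,m,L$. All levels are at most $\tau_0$.

**Frames and sites.** We call the construction of Section 3 the *frame over $a$*. Its *anchor* is $A=a+W$. Each $Y(t,u,\rho)$ is a *site* of level $\tau_\rho$.

By (7), a new frame can be built over any site, using that site's level as $\tau$. We do so only when this level exceeds $\delta^2$. The initial $a$ is a site of depth $0$, and the sites of a frame over a site of depth $n$ have depth $n+1$. We write $g(Y)$ for $g_s(Y)$, where $s$ is the level of $Y$.

**Interpolation.** We discretize (8) as follows.

- Replace $\partial_u$ by the derivative of the Lagrange interpolant on $q+1$ equispaced nodes in $[0,\lambda^{-2}]$.
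- Replace each integral in $u'$ or $\rho'$ by the $q$-point Gauss–Legendre rule on $\lambda^2$ equal cells.
- Replace each integral in $t'$ by the same rule on a single cell.
- Split every resulting term into $\lambda^6$ equal terms.

Now substitute the corresponding expansion of $a$ into the term $(1-\rho)a$. This yields
$$Y=B(Y)+\sum_jw_j\,g(Y_j)+e(Y),\qquad B(Y)=\rho A+(1-\rho)B(a)+u\sqrt\tau\,G. \tag{9}$$
At depth $0$ we take $B(a)=a$ and no other terms. The weights $w_j$ are deterministic. Each $Y_j$ lies in the frame of $Y$ or in an ancestor frame. The *base* $B(Y)$ is a convex combination of anchors and the initial $a$, plus multiples of the vectors $G$.

Let $(t_i,c_i)$ be the single-cell rule on $[0,1]$. Let $(\rho_i,\beta_i)$ be the composite rule on $[0,\bar\rho]$, normalized so that $\sum\beta_i=1$. These weights are positive. Since $q$ is even and the rule is symmetric, $\sum c_i^2\le\max c_i\le1/2$.

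**Picard recursion.** The algorithm never computes a site. It refers to one by its list of parameters and produces noisy approximations:

- POINT approximates a draw from $\mathcal N(Y,sI)$.
- FORCE approximates a draw from $\mathcal N(g(Y),2I)$.

A parameter $\mu$ controls how much a call can affect the output and decides when the recursion stops. Below, $\widehat B(Y)$ is the base formed from the stored approximate anchors $\widehat A$. Each $\xi$ is a fresh standard Gaussian, drawn after the subcalls in its line.

---

**Algorithm 1** Recursive Picard–Lagrange sampler

**POINT**$(Y,\mu)$, for a site $Y$ of level $s$:

- If $\mu s^{1/4}<\delta$, return $\widehat B(Y)+\sqrt s\,\xi$.
- Otherwise return $\widehat B(Y)+\sum_jw_j\,\mathrm{FORCE}(Y_j,\mu s^{1/4})+(s-2\sum_jw_j^2)^{1/2}\xi$.

**FORCE**$(a,\mu)$, for a site $a$ of level $\tau$:

- Store $\widehat A=\mathrm{POINT}(a,\mu)$ and a fresh $G\sim\mathcal N(0,I)$.
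- If $\tau\le\delta^2$, call the oracle and return $S(\widehat A)+\sqrt2\,G$.
- Otherwise, in the frame over $a$, return $G+\sum_ic_i\,\mathrm{FORCE}(Y(t_i,0,\bar\rho),\mu)+(1-2\sum_ic_i^2)^{1/2}\xi$.

**STEP**$(a,\tau,\tau^+)$, for a stored vector $a$:

- Store $\widehat A=a+\sqrt\tau\,\xi$ and a fresh $G\sim\mathcal N(0,I)$.
- In the frame over $a$, return
$$\bar\rho\widehat A+(1-\bar\rho)a-\bar\rho^2\tau\sum_i\beta_i\,\mathrm{FORCE}(Y(0,0,\rho_i),1)+\Big(\tau^+-\tau'-2\bar\rho^4\tau^2\sum_i\beta_i^2\Big)^{1/2}\xi.$$

**Main loop.** Start from $a=0$ and $\tau=\tau_0$. Apply $a\leftarrow\mathrm{STEP}(a,\tau,\tau)$ a total of $\lceil2\log(1/\delta)/(m\tau_0)\rceil$ times. Then, while $\tau>\delta^2$, apply $a\leftarrow\mathrm{STEP}(a,\tau,\tau/2)$ and halve $\tau$. Return $a$.

---

## 5 Main Results

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $K\ge1000$ and $\varepsilon\in(0,1)$. For a suitable $\lambda$, Algorithm 1 is a regular scheme of order $K$ with*
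$$N\le C\,(d/\varepsilon^2)^{100/\sqrt K}\qquad\text{and}\qquad W_2(\widehat\pi,\pi)\le\varepsilon+C\varsigma.$$

**Theorem 2.** *Let $K\ge1$, and let $d$ be sufficiently large in terms of $K$. There are a potential and an oracle satisfying Assumptions 1 and 2, with $m=\frac12$, $L=2$ and $\varsigma^2\le e^{-\sqrt d/8}$, for which the following holds. Every regular scheme of order $K$ with*
$$N\le d^{\,1/(1000(K+1)^3)}$$
*has $W_2(\widehat\pi,\pi)\ge d^{1/3}$.*

Let $\alpha_K$ be the infimum of the exponents $\alpha$ such that regular schemes of order $K$ reach $W_2\le1$ with $O(d^\alpha)$ calls, for all large $d$ and all instances with the parameters of Theorem 2. The two theorems give the following.

**Corollary 3.** *For $K\ge1000$,*
$$\frac1{1000\,(K+1)^3}\le\alpha_K\le\frac{100}{\sqrt K}.$$

*Remark 5.1.* For each $\theta\in(0,1)$, Theorem 1 gives a sampler that stores $O(\theta^{-2})$ vectors, with an absolute implied constant, and performs $O(d\,(d/\varepsilon^2)^\theta)$ arithmetic operations. Its proof does not use unbiasedness of the oracle. The constants are large, and we do not propose the algorithm as a practical one.

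*Remark 5.2.* The instance in Theorem 2 does not depend on the scheme, and the proof bounds the second moment of one fixed test function. The theorem therefore also holds when the coefficients are drawn at random in advance, provided each realization is regular.

## 6 Proofs

Sections 6.1–6.3 prove Theorem 1, apart from regularity, which is checked in Appendix B. Section 6.4 proves Theorem 2.

### 6.1 Settings

**Lemma 2** (Expansions). *For a site of level $s$ and depth at most $D$, the sum in (9) has at most $C\lambda^8$ terms, and*
$$\sum_j|w_j|\le C\lambda^{5/2}\sqrt s,\qquad2\sum_jw_j^2\le s/2,\qquad\|e(Y)\|\le C\delta^2\sqrt d.$$
*The rules $(t_i,c_i)$ for $\Gamma(\cdot,0,\bar\rho)$ and $(\rho_i,\beta_i)$ for $\Gamma(0,0,\cdot)$ also have error at most $C\delta^2\sqrt d$.*

*Proof.* Before splitting, (8) produces at most $C\lambda^2$ terms. Their total absolute weight is at most $C\lambda^2\sqrt\tau\le C\lambda^{5/2}\sqrt s$. After splitting, their squared weights sum to at most $C\tau\lambda^{-2}\le Cs/\lambda$.

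By Taylor's formula and Proposition 1, the finite difference has error at most $C\lambda^{1-q}\sqrt{d/\tau'}$. Each quadrature has error at most $C\lambda^{-q}\sqrt{d/\tau'}$; in the variable $t$ this uses $\lambda\sqrt\tau\le1/\lambda$. The quadrature errors are multiplied by at most $C\lambda^2$. Since $\tau'>\delta^2/\lambda$ and $\lambda^{4-q}=\delta^3$, the total error is at most $C\delta^2\sqrt d$.

Inherited terms are multiplied by $1-\rho$, and $(1-\rho)\sqrt\tau\le\sqrt s$. Induction on the depth therefore multiplies each bound by at most $D$. Finally, $CD/\lambda\le1/4$ for large $\lambda$. ∎

**Lemma 3** (Size). *At most $D$ frames are open at any time, and Algorithm 1 is a scheme of order $K$. Each STEP makes at most $C/\tau_0$ oracle calls.*

*Proof.* Divide a chain of nested FORCE calls into *runs*, within which FORCE calls itself directly. The $k$-th call of a run has level at most $\lambda^{-k}$. A call of level at most $\delta^2$ ends its run, so each run has length at most $80M^2$.

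Passing through POINT from a run of length $k$ to the next run multiplies $\mu$ by at most $\lambda^{-k/4}$. Since $\mu\ge\delta$ always, the runs before the last have total length at most $160M^2$. So at most $240M^2$ FORCE calls are active, and at most $D$ frames are open.

Each active FORCE call needs at most four blocks: $\widehat A$, $G$, its running sum, and the running sum of its POINT call. STEP and the query point need at most ten more. The total is at most $1000M^2\le K$. All operations between two oracle calls are linear with fixed scalar coefficients, so they combine into one update (1).

A passage through POINT also multiplies $\mu$ by at most $\tau_0^{1/4}$, so a chain contains at most $4M$ passages. Each has branching at most $C\lambda^8$. Direct calls have branching $q$ and bounded depth, so they contribute a constant factor. Hence a STEP makes at most $C\lambda^{2+32M}\le C/\tau_0$ oracle calls. ∎

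### 6.2 Error Decomposition

Consider one STEP with input $\widehat a$. Couple $\widehat a$ optimally with $a\sim p_\tau$. Run STEP from both inputs with the same Gaussians and oracle fields, and call the results $\widehat a^+$ and $a^+$. Then
$$W_2(\operatorname{Law}\widehat a^+,p_{\tau^+})\le\underbrace{\|\widehat a^+-a^+\|}_{\text{(I) Contraction}}+\underbrace{W_2(\operatorname{Law}a^+,p_{\tau^+})}_{\text{(II) Interpolation and Picard error}}. \tag{10}$$

**Proposition 4.** *We have* $\mathrm{(I)}\le(1-m\tau/2)\|\widehat a-a\|$ *and* $\mathrm{(II)}\le C\tau(\delta\sqrt d+\varsigma)$.

*Proof of Theorem 1.* The initial distance to $p_{\tau_0}$ is at most $C\sqrt d$. By (10) and Proposition 4, the first loop reduces it to $C(\delta\sqrt d+\varsigma)$, and the halving steps preserve a bound of this form. At the end $\tau\le\delta^2$, so $W_2(p_\tau,\pi)\le\delta\sqrt d$.

Take the least admissible integer $\lambda$ with $C\delta\sqrt d\le\varepsilon$. Then $1/\delta\le C\sqrt d/\varepsilon$, and Lemma 3 gives
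$$N\le C\tau_0^{-2}\log(1/\delta)\le C\delta^{-3/M}\le C(d/\varepsilon^2)^{3/(2M)}.$$
Since $M\ge\sqrt{K/4000}$, the exponent is at most $100/\sqrt K$. ∎

### 6.3 Bounds for the Two Error Components

**Contraction.** Put $v=\widehat a-a$. Unrolling its direct calls shows that FORCE returns a convex combination of oracle answers at outputs of POINT, plus Gaussians.

We claim that a POINT call of depth $n$ changes by $v+v'$ with $|v'|\le n\tau_0^{1/4}|v|$. We argue by induction in the order in which calls finish. The base changes by a convex combination of $v$ and of the changes in earlier anchors. This contributes at most $(n-1)\tau_0^{1/4}|v|$ to $v'$. Each FORCE subcall changes by at most $2L|v|$. By Lemma 2, their weighted sum changes by at most $C\lambda^{5/2}\sqrt{\tau_0}\,|v|\le\tau_0^{1/4}|v|$. This proves the claim.

For large $\lambda$, Assumption 2 now shows that $\sum\beta_i\,\mathrm{FORCE}$ changes by a vector $\bar v$ with
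$$\langle\bar v,v\rangle\ge\tfrac34m|v|^2,\qquad|\bar v|\le2L|v|.$$
Therefore $|\widehat a^+-a^+|=|v-\bar\rho^2\tau\bar v|\le(1-m\tau/2)|v|$.

**Ideal outputs.** Now run STEP from $a\sim p_\tau$. We attach to each call an *ideal output*, built from the same Gaussians.

For a FORCE call at $Y$, write the ideal output as $g(Y)+\zeta$. The ideal output of POINT$(Y,\mu)$ is
$$Y+\sqrt s\,\xi\qquad\text{or}\qquad Y+\sum_jw_j\zeta_j+\Big(s-2\sum_jw_j^2\Big)^{1/2}\xi,$$
according to the branch taken. Here $\zeta_j$ belongs to the $j$-th subcall.

In FORCE$(a,\mu)$, let $A$ be the ideal output of its POINT call. We use $W=A-a$ and the drawn $G$ to build the frame over $a$. According to the branch taken, put
$$\zeta=\sqrt2\,G\qquad\text{or}\qquad\zeta=G_1+\sum_ic_i\zeta_i+\Big(1-2\sum_ic_i^2\Big)^{1/2}\xi.$$

Condition on the initial $a$ and on all Gaussians drawn before a call. The site of that call is then fixed. We claim that the ideal output has conditional law exactly $\mathcal N(Y,sI)$ for POINT, and exactly $\mathcal N(g(Y),2I)$ for FORCE.

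This follows by induction on the height of the call tree. Each noise term is centered Gaussian given everything before it; for $G_1$ this is (6). The terms are therefore independent, and their variances add up to the stated values.

In particular, in every frame the pair $(W,G)$ has the required law and is independent of the site below it. So (7), Proposition 1 and Lemma 2 apply to all frames.

**Interpolation and Picard error.** The *error* of a call is the $L^2$ distance between its actual and ideal outputs. Put
$$\mathsf e(\mu)=\delta\sqrt d/\mu+\varsigma,\qquad C_1=LD+3L+1.$$
We claim that POINT$(Y,\mu)$ has error at most $n\,\mathsf e(\mu)$ when $Y$ has depth $n$, and that FORCE$(\cdot,\mu)$ has error at most $C_1\mathsf e(\mu)$. Again we use induction in the order in which calls finish.

*POINT.* Each anchor in $B(Y)$ is either exact or comes from a finished POINT call of depth at most $n-1$ and parameter at least $\mu$. Thus
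$$\|\widehat B(Y)-B(Y)\|\le(n-1)\,\mathsf e(\mu).$$
The residual $e(Y)$ contributes at most $\mathsf e(\mu)/2$.

If subcalls are made, they contribute at most
$$C\lambda^{5/2}\sqrt s\cdot C_1\mathsf e(\mu s^{1/4})\le C\lambda^{5/2}s^{1/4}\,\mathsf e(\mu)\le\mathsf e(\mu)/2.$$
If they are omitted, then $s^{1/4}<\delta/\mu$. By (4), the omitted sum has norm at most
$$C\lambda^{5/2}\sqrt{sd}\le C\lambda^{5/2}s^{1/4}\,\mathsf e(\mu)\le\mathsf e(\mu)/2.$$

*FORCE with $\tau\le\delta^2$.* Couple the site $a$ with $X\sim\pi$ as in (4), independently of the oracle. The error is at most
$$L\|\widehat A-A\|+L\|A-X\|+\|S(X)-\nabla U(X)\|+\|\nabla U(X)-g_\tau(a)\|.$$
This is at most $LD\,\mathsf e(\mu)+3L\delta\sqrt d+\varsigma\le(C_1-1)\,\mathsf e(\mu)$.

*Other FORCE calls.* By (6), the error is at most a convex combination of the errors of the direct subcalls, plus one quadrature error. Unrolling gives the bound $(C_1-1)\mathsf e(\mu)+CD\delta^2\sqrt d\le C_1\mathsf e(\mu)$. This proves the claim.

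Finally, compare $a^+$ with
$$Y(0,0,\bar\rho)-\bar\rho^2\tau\sum_i\beta_i\zeta_i+\Big(\tau^+-\tau'-2\bar\rho^4\tau^2\sum_i\beta_i^2\Big)^{1/2}\xi.$$
This is a sample from $p_{\tau'}$ plus an independent $\mathcal N(0,(\tau^+-\tau')I)$ vector, so it has law $p_{\tau^+}$. By (8) at $t=u=0$, its distance from $a^+$ is at most $\tau(C_1\mathsf e(1)+C\delta^2\sqrt d)$. Proposition 4 follows. ∎

### 6.4 Proof of Theorem 2

The proof rests on two facts. An accurate query cannot depend appreciably on an inaccurate one. Yet it must depend on earlier queries at many distances. Together these force the scheme to hold $K+1$ partial results of very different accuracies at the same time.

**The instance.** Put $N=\lfloor d^{1/(1000(K+1)^3)}\rfloor$. A regular scheme with fewer calls still satisfies (R1) and (R2) with this $N$. Set
$$Q=(K+1)^2,\qquad p=20Q,\qquad\alpha=N^{-30Q},\qquad\omega_t=N^{10t},$$
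$$\Omega=\{1\}\cup\{\sqrt l\,\omega_t:\ 1\le t\le Q,\ 1\le l\le p+1\}.$$

Reserve one coordinate $x_0$. Give each $\omega\in\Omega$ its own set $\mathcal I_\omega$ of $n=\lfloor(d-1)/|\Omega|\rfloor$ other coordinates. Let
$$U(x)=\tfrac12|x|^2+\alpha^2\sum_{\omega\in\Omega}\sum_{k\in\mathcal I_\omega}\cos(\omega x_k).$$
Every $\omega\in\Omega$ is at most $N^{11Q}$, so $\frac34I\preceq\nabla^2U\preceq\frac54I$. Also $\nabla U(0)=0$.

The functions
$$\psi_0(x)=x_0,\qquad\psi_\omega(x)=\frac1{\omega\sqrt n}\sum_{k\in\mathcal I_\omega}\big(\cos\omega x_k-\mathbb E_\pi\cos\omega x_k\big)$$
are $1$-Lipschitz and centered under $\pi$. Define
$$\chi=\Big(\max_{\omega\in\Omega\cup\{0\}}|\psi_\omega|-d^{1/4}\Big)_+,\qquad S_i(x)=\nabla U(x)+\tfrac14\epsilon_i\,\chi(x)\,e_0,$$
where the $\epsilon_i$ are independent uniform signs. The function $\chi$ is $1$-Lipschitz, and concentration gives $\int\chi^2d\pi\le e^{-\sqrt d/8}$. So Assumption 2 holds with the stated parameters.

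Measure the inaccuracy of $y_j$ by
$$h_j=\big(\|\chi(y_j)\|+d^{1/4}\big)/\sqrt n,$$
so that $\|\psi_\omega(y_j)\|\le h_j\sqrt n$ for all $\omega\in\Omega\cup\{0\}$. Put $\theta_k=\alpha^{5(K+1-k)}$ for $0\le k\le K$. Then $\theta_0\ge d^{-0.15}\ge2d^{1/4}/\sqrt n$.

**Lemma 5** (Inaccuracy propagates). *If $i<j$ and $h_i\ge\theta_0$, then $|R_{ji}|\,h_i\le8h_j$.*

*Proof.* By (2), the coordinate $x_0$ of $y_j$ is a Gaussian plus $\frac14\sum_iR_{ji}\epsilon_i\chi(y_i)$. These terms are orthogonal in $L^2$. Hence
$$h_j\sqrt n\ge\tfrac14|R_{ji}|\,\|\chi(y_i)\|\ge\tfrac18|R_{ji}|\,h_i\sqrt n.\qquad∎$$

**Lemma 6** (Predecessors at every scale). *If $h_j\le\alpha^5$, then for each $t\le Q$ there is an index $i<j$ with*
$$|R_{ji}|\ge\alpha,\qquad\frac1{N\omega_t}\le\Delta_{ij}\le\frac N{\omega_t}.$$

*Proof.* On a coordinate in $\mathcal I_\omega$, equation (2) reads $y_j=z_j-\alpha^2\omega\sum_iR_{ji}\sin\omega y_i$. Since $\sum_i|R_{ji}|\le N^2$, Taylor expansion gives
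$$\mathbb E\cos\omega y_j=e^{-\omega^2\|z_j\|^2/2}+\alpha^2\omega^2\sum_iR_{ji}\,\mathbb E[\sin\omega z_j\sin\omega z_i]+O(N^4\alpha^4\omega^4).$$
On the other hand,
$$\mathbb E_\pi\cos\omega x=e^{-\omega^2/2}-\tfrac12\alpha^2(1-e^{-\omega^2})^2+O(\alpha^4).$$
The two expectations differ by at most $\omega h_j\le\omega\alpha^5$.

Taking $\omega=1$ shows that $\|z_j\|\ge1/2$. For every other $\omega\in\Omega$ the first term of each expansion is then negligible, and we obtain
$$\sum_iR_{ji}\Big(e^{-\omega^2\|z_j-z_i\|^2/2}-e^{-\omega^2\|z_j+z_i\|^2/2}\Big)=-\frac1{\omega^2}+O(\alpha).$$

Apply this with $\omega=\sqrt l\,\omega_t$, multiply by $(-1)^{l-1}\binom p{l-1}$, and sum over $l$. With $\varphi(x)=e^{-x^2/2}(1-e^{-x^2/2})^p$, the result is
$$\sum_iR_{ji}\Big(\varphi(\omega_t\|z_j-z_i\|)-\varphi(\omega_t\|z_j+z_i\|)\Big)=-\frac1{(p+1)\omega_t^2}+O(\alpha).$$
The right side has absolute value at least $N^{-20Q}/(2p+2)$.

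Note that $\|z_j-z_i\|+\|z_j+z_i\|\ge1$. So if $\Delta_{ij}$ is outside the stated range, both arguments of $\varphi$ lie outside $[1/N,N]$, where $\varphi\le N^{-2p}$. Such indices contribute at most $N^{2-2p}$. Indices with $|R_{ji}|<\alpha$ contribute at most $N\alpha$. These two contributions are too small, so some index satisfies both conclusions. ∎

**Nested dependencies.** Suppose, for a contradiction, that the output has inaccuracy at most $\theta_0$.

Join two indices when their distance is at most $N/\omega_t$, and call the connected components *$t$-clusters*. A $t$-cluster has diameter at most $N^2/\omega_t$. Put $t_k=1+k(K+1)$. For $k=0,\dots,K$ we construct a $t_k$-cluster $\mathcal C_k$ that contains an index of inaccuracy at most $\theta_k$. Let $\mathcal C_0$ be the cluster of the output.

Given $\mathcal C_k$, let $j_k$ be its **first** index with $h_{j_k}\le\theta_k$. Lemma 6 gives predecessors of $j_k$ at the $K+1$ scales $t_k,\dots,t_k+K$. All of them lie in $\mathcal C_k$. By the minimality of $j_k$ and by Lemma 5, each such predecessor $i$ satisfies
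$$\theta_k<h_i\le8\theta_k/\alpha. \tag{11}$$
Let $i_k$ be the earliest of them.

Suppose $k<K$, and put $r=1/(N\omega_{t_k+K})$. The $K+1$ predecessors are at pairwise distance greater than $2r$. If each were within $r/N$ of an index smaller than $i_k$, those smaller indices would violate (R2) with $\sigma=i_k$. So some predecessor has no such neighbor.

Let $\mathcal C_{k+1}$ be the $t_{k+1}$-cluster of that predecessor. Its diameter is at most $r/N$, so all its indices are at least $i_k$. By (11) it contains an index smaller than $j_k$ with inaccuracy at most $\theta_{k+1}$. This completes the construction, and gives
$$i_0\le i_1\le\dots\le i_K<j_K<\dots<j_1<j_0.$$

**Rank.** Consider the matrix $(R_{j_ki_l})_{0\le k,l\le K}$. By (3) it has rank at most $K$. The absolute values of its entries satisfy three bounds:

- on the diagonal they are at least $\alpha$;
- for $l<k$ they are at most $N$, by (R1);
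- for $l>k$ they are at most $8\theta_k/\theta_l=8\alpha^{5(l-k)}$, by Lemma 5 and (11).

Multiply entry $(k,l)$ by $\alpha^{2(k-l)}$, which preserves the rank. Every off-diagonal entry is now at most $N\alpha^2<\alpha/K$. The matrix is strictly diagonally dominant, so it has rank $K+1$. This is a contradiction.

The output $y$ therefore has $\|\chi(y)\|\ge\theta_0\sqrt n/2$. Since $\chi$ is $1$-Lipschitz,
$$W_2(\widehat\pi,\pi)\ge\tfrac12d^{-0.15}\sqrt n-1\ge d^{1/3}$$
for large $d$. ∎

## 7 Discussion

A lift to $K$ blocks is enough to bring the exponents of both $d$ and $1/\varepsilon$ down to $O(K^{-1/2})$, with no smoothness beyond a bounded Hessian. For regular schemes that tolerate a nearly exact oracle, the dimension exponent cannot fall below order $K^{-3}$. In both proofs, the extra blocks serve to keep accurate partial results apart from the less accurate ones used to compute them.

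The main limitation is the scope of Theorem 2. With an exact oracle, a scheme might cancel the effect of inaccurate queries in distribution, and our argument does not exclude this. We also do not know whether (R2) can be dropped. The correct power of $K$ is open, and we have not tracked the dependence on $L/m$.

## Organization of the Appendix

Appendix A proves the derivative bounds of Proposition 1. Appendix B checks that Algorithm 1 is regular.

## A Proof of Proposition 1

In this appendix, constants depend only on $L$ and on the orders of the derivatives involved.

### A.1 Tensor Estimates

A contraction $A\star B$ is *admissible* if it pairs at least one index of $A$ with an index of $B$, and leaves a free index on each factor.

**Lemma A.1.** *An admissible contraction satisfies $[A\star B]\le[A][B]$.*

*Proof.* Split the free indices into rows and columns. After exchanging the factors if necessary, $A$ has a row index and $B$ has a column index. Regard the shared indices as columns of $A$ and as rows of $B$. The flattening of $A\star B$ then has the form $(A\otimes I)(I\otimes B)$, with proper flattenings of both factors. ∎

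Call a tensor field *bounded* if it and each of its derivatives have flattening norm at most a constant. Flattening along a single index shows that their Hilbert–Schmidt norms are then $O(\sqrt d)$. Call a map *tame* if its Jacobian is bounded in this sense.

Every term in Faà di Bruno's formula is built from admissible contractions. So compositions of tame maps are tame, and a bounded field composed with a tame map is bounded. By Grönwall's inequality and induction on the order of the derivative, the forward and backward flows of a uniformly tame vector field are tame for times up to $1$.

**Lemma A.2.** *For $j\ge1$, $[\nabla^jg_s]\le C_js^{-(j-1)/2}$.*

*Proof.* Let $\Xi$ be a random vector with Poincaré constant at most $1$, and let $\kappa_j$ be its cumulant tensors. We first show that $[\kappa_j]\le C_j$ for $j\ge2$.

The Appell polynomials
$$P_i(x)=\nabla_z^i\big(e^{z\cdot x}/\mathbb Ee^{z\cdot\Xi}\big)\big|_{z=0}$$
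have mean zero for $i\ge1$. For symmetric $A$, they satisfy $\nabla\langle A,P_i\rangle=iA[P_{i-1},\cdot]$. Iterating the Poincaré inequality gives $\|\langle A,P_i(\Xi)\rangle\|\le i!\,|A|$. Hence the matrix $\mathbb E[P_i\otimes P_k]$ has operator norm at most $i!\,k!$.

By the generating function, this matrix is a sum of tensor products of cumulants. The sum runs over partitions of the $i+k$ indices in which every part meets both groups. The one-part term is a flattening of $\kappa_{i+k}$. Every other term is a Kronecker product of proper flattenings of lower cumulants. Induction proves the claim.

Now give $X$ its conditional law given $X+\sqrt s\,\xi=y$, which has Poincaré constant at most $s$. The claim applies to $\Xi=(X,\nabla U(X)/L)/\sqrt{2s}$. Differentiating $g_s(y)=\mathbb E\nabla U(X)$ in $y$ gives
$$\nabla^jg_s=s^{-j}\kappa(\nabla U(X),X,\dots,X),$$
which proves the lemma. ∎

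Let $e^{-H}$ be a probability density with Gaussian tails and tame $\nabla H$. For a tensor field $B$, put $\nabla^*B=B\cdot\nabla H-\operatorname{div}B$, acting on one index. Put $\|B\|_k=\sum_{j\le k}\|\nabla^jB\|_{L^2(e^{-H})}$. All fields below grow at most polynomially, as do their derivatives, so integration by parts is justified.

**Lemma A.3.** *We have $\|\nabla^*B\|_k\le C_k\|B\|_{k+1}$. Contracting one index of $B$ with a bounded matrix field multiplies $\|B\|_k$ by at most $C_k$.*

*Proof.* The second statement follows from Leibniz's rule and the bound $|A\cdot B|\le[A]\,|B|$ for a one-index contraction. For the first, we have
$$\nabla\nabla^*B=\nabla^*\nabla B+B\cdot\nabla^2H. \tag{12}$$
Integration by parts gives
$$\|\nabla^*B\|^2=\mathbb E\sum_{i,j}\big(\partial_iB_j\cdot\partial_jB_i+\partial_{ij}H\,B_i\cdot B_j\big),$$
which is the case $k=0$. Induction using (12) gives the rest. ∎

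### A.2 Derivatives in $t$ and $u$

Divide all positions by $\sqrt{\tau'}$, keeping their names. Let $P$ be the velocity $\sqrt\tau\,G$ divided by $\sqrt{\tau'}$. Then $W$ and $P$ have covariance $\lambda I$. Define
$$\bar g_\rho(y)=g_{\tau_\rho}(\sqrt{\tau'}\,y)/\sqrt{\tau'},\qquad F_\rho(y)=-\log p_{\tau_\rho}(\sqrt{\tau'}\,y).$$
By Lemma A.2, both $\bar g_\rho$ and $\nabla F_\rho=\tau'\bar g_\rho$ are tame.

The transport field is now $-\tau\bar g_\rho(a+\rho x)$, and the Hamiltonian field is $(P,-\tau\bar g_0(a))$. Their flows and inverse flows are tame. Since $T=w-\tau\int_0^{\bar\rho}\bar g_\rho(a+\rho T_\rho)\,d\rho$, the field $J/\tau$ is bounded.

For fixed $(u,\rho)$, we have $\Gamma=\sqrt{\tau'}\,\Psi(a,x_t,P_t)$ with $\Psi$ tame. The triple $(a,x_t,P_t)$ is stationary, with potential
$$H=F_{\bar\rho}(a+\bar\rho x)+\frac{|x|^2+|P|^2}{2\lambda}$$
up to a constant. By (5), differentiation along the centering flow is the operator
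$$f\mapsto\lambda\sqrt\tau\,\Big[\nabla_P^*\big((J/\tau)^\top\nabla_xf\big)-\nabla_x^*\big((J/\tau)\nabla_Pf\big)\Big];$$
the second derivatives of $f$ cancel. By Lemma A.3, the image of $f$ has $\|\cdot\|_j$-norm at most $C_j\lambda\sqrt\tau\,\|\nabla f\|_{j+1}$. Apply this $k$ times and use $\|\nabla\Psi\|_j\le C_j\sqrt d$. This gives the bound in $t$.

For $u$, use the stationary triple $(a_{t,u},\partial_ua_{t,u},W_t)$, with potential $F_0(a)+(|P|^2+|w|^2)/(2\lambda)$. Again $\Gamma/\sqrt{\tau'}$ is a tame function of the triple. The generator is $\lambda(\nabla_P^*\nabla_a-\nabla_a^*\nabla_P)$, and the same argument applies. The case $k=0$ follows from (4) and (7).

### A.3 Derivatives in $\rho$

Keep the rescaled variables, condition on $a_{t,u}$, and call it $a$. The point $x=T_\rho(a,W_t)$ has potential $H=|x|^2/(2\lambda)+F_\rho(a+\rho x)$. Write $F^{(j)}=(\nabla^jF_\rho)(a+\rho x)$, and let
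$$\mathsf D=\partial_\rho-\lambda F^{(1)}\cdot\nabla_x$$
be differentiation along the transport.

The heat equation gives $\partial_\rho F_\rho=-\lambda\rho(\Delta F_\rho-|\nabla F_\rho|^2)$. Differentiating it $j\ge1$ times yields
$$\mathsf DF^{(j)}=\lambda\nabla^*F^{(j+1)}+\lambda\rho\sum_{\emptyset\ne E\subsetneq\{1,\dots,j\}}F^{(|E|+1)}\cdot F^{(j-|E|+1)}. \tag{13}$$
Each product contracts one index, and $E$ lists the free indices of the first factor. Since the flow transports the measure $e^{-H}$, we also have
$$\mathsf D\nabla^*B=\nabla^*\big(\mathsf DB+\lambda\rho\,B\cdot F^{(2)}\big). \tag{14}$$
To check this, differentiate $\mathbb E[f\,\nabla^*B]=\mathbb E[B\cdot\nabla f]$ in $\rho$, for test functions with $\mathsf Df=0$.

Let $\mathcal N$ be the class generated from the identity matrix and the $F^{(j)}$, $j\ge2$, by admissible contractions, index permutations and finite linear combinations. The coefficients are fixed polynomials in $\rho$ and $1/\lambda$. This class is closed under $\nabla$ and contains $\nabla^2H$. By Lemma A.1, its members are bounded.

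Let $\mathcal W$ be the span of the fields $(\nabla^*)^jB$, with $B\in\mathcal N$ and $j\ge0$, that retain at least one free index. By Lemma A.3, each member of $\mathcal W$ has $L^2$ norm $O(\sqrt d)$, uniformly in $a$ and $\rho$.

We use the product rule
$$A\star\nabla^*B=\nabla^*(A\star B)+\nabla A\star B, \tag{15}$$
where the last term also pairs the new derivative index with the divergence index. If the contraction on the left is admissible, so are those on the right. Four closure properties follow in turn.

1. An admissible contraction of a member of $\mathcal N$ with a member of $\mathcal W$ lies in $\mathcal W$. Use (15) and induction on the number of divergences.
2. $\nabla\mathcal W\subset\mathcal W$. Use (12), property 1 and the same induction.
3. An admissible contraction of two members of $\mathcal W$ lies in $\mathcal W$. Use (15), properties 1 and 2, and induction on the divergences in the second factor.
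4. $\lambda^{-1}\mathsf D\,\mathcal W\subset\mathcal W$. For the generators this is (13). It extends to $\mathcal N$ by Leibniz's rule and property 3, and then to $\mathcal W$ by (14).

By (13), $\lambda^{-1}\mathsf DF^{(1)}=\nabla^*F^{(2)}\in\mathcal W$. Hence $\lambda^{-k}\mathsf D^kF^{(1)}\in\mathcal W$ for all $k\ge1$, through an expression that depends only on $k$. Since $\Gamma=F^{(1)}/\sqrt{\tau'}$, the bound in $\rho$ follows. ∎

## B Regularity of Algorithm 1

Take $U=x^2/2$ in one dimension, with the exact oracle. By Sections 6.2 and 6.3, all FORCE outputs have norm $O(1)$. Each STEP makes at least one oracle call, so $N\ge1/\tau_0$.

Suppose that one oracle answer or one anchor is changed by $v$. The induction used for contraction in Section 6.3 shows that every later sum $\sum w_j\,\mathrm{FORCE}$ in that STEP changes by $O(\tau_0^{1/4}|v|)$.

**Condition (R1).** A unit change in an answer moves later queries of the same STEP by $O(\tau_0^{1/4})$, and moves the output of that STEP by $O(\tau_0)$. Later steps are contractions, and their queries are $2$-Lipschitz in their inputs. Thus $|R_{ji}|\le1$.

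**Condition (R2).** Fix $i<\sigma\le j$ with $\Delta_{ij}<1/N$. We show that $z_j$ is within $C\lambda^3\Delta_{ij}$ of one of the at most $D\le K$ anchors stored at call $\sigma-1$. Since $C\lambda^3/N\le1/4$, every index in the set of (R2) is then within $r/2$ of one of these anchors, up to sign. The pigeonhole principle gives (R2).

Call a Gaussian *new* if it is drawn after call $\sigma-1$. Then $\Delta_{ij}$ is at least the norm of the component of $z_j$ along the new Gaussians.

*Calls $\sigma-1$ and $j$ lie in the same STEP.* Let $\widehat A_1,\dots,\widehat A_n$ be the anchors in the ancestry of the site queried at call $j$, and put $\widehat A_{n+1}=z_j$. Let $s_l$ be their levels. Then $s_{l+1}=s_l(1-\varrho_l^2)\ge s_l/\lambda$, where $\varrho_l$ is the $\rho$-parameter of the $l$-th site in the ancestry. Put $\varrho_{n+1}=1$.

By (9), successive bases satisfy
$$\widehat B_l=\widehat B_{l-1}+\varrho_l(\widehat A_l-\widehat B_{l-1})+u_l\sqrt{s_l}\,G^{(l)}.$$
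The difference $\widehat A_l-\widehat B_{l-1}$ is a weighted sum of FORCE outputs plus a final Gaussian of variance between $s_l/2$ and $s_l$. Lemma 2 therefore gives
$$\|z_j-\widehat A_l\|\le C\lambda^{5/2}\sqrt{s_l}. \tag{16}$$

Let $k\ge2$ be the first index whose final Gaussian is new. For $l\ge k$, the $l$-th final Gaussian enters $z_j$ with coefficient $\varrho_l+O(\tau_0^{1/4})$. Since $\sum_{l\ge k}\varrho_l^2s_l=s_k$, we get
$$\Delta_{ij}\ge\tfrac12\sqrt{s_k}\ge\tfrac12\sqrt{s_{k-1}/\lambda}.$$
The anchor $\widehat A_{k-1}$ is stored at call $\sigma-1$, and (16) gives the claim.

*The point $z_j$ belongs to a later STEP or is the output.* Let $\tau$ be the level of the STEP containing call $\sigma-1$. Consider the last STEP of level $\tau$ completed before $z_j$ is produced. Its final Gaussian is new and has variance at least $\tau/4$. The steps between it and $z_j$ have total level at most $2\tau$, so this Gaussian enters $z_j$ with coefficient at least $1/2$. Hence $\Delta_{ij}\ge\sqrt\tau/4$.

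If $\tau=\tau_0$, this contradicts $\Delta_{ij}<1/N$. Otherwise all remaining steps halve the level. Summing their displacements and using (16) places $z_j$ within $C\lambda^{5/2}\sqrt\tau\le C\lambda^3\Delta_{ij}$ of the anchor of the STEP containing call $\sigma-1$. ∎
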